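# Randomized Subspace Selection Suffices: Tight Convergence Rates for LORENZA with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

LORENZA is a sharpness-aware optimizer that confines each update of an $m\times n$ weight matrix to a rank-$r$ subspace, found by sketching one mini-batch gradient. Its convergence theorem assumes reversible layers, has no term for gradient noise, and is proved with the exact SVD in place of the sketch. Under noise, exact-SVD selection is known to fail. We prove that the sketch succeeds.

Let $\kappa=m/r$. For smooth nonconvex losses with bounded variance, LORENZA with SGD updates reaches average squared gradient norm $\varepsilon$ in $O(\kappa^2\varepsilon^{-4})$ steps at a fixed batch size. A lower bound matches this in the accuracy, rank ratio, smoothness, initial gap and noise level. The count falls to $O(\kappa^2\varepsilon^{-2})$ with a larger refresh batch, and to $O(\kappa/\varepsilon)$ without noise. We also determine the shortest usable refresh period up to a constant, and prove convergence with Adam updates.

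## 1 Introduction

Optimizer states take up much of the memory used in training large language models. GaLore (Zhao et al., 2024) shrinks them by projecting gradients onto the leading singular vectors of a recent stochastic gradient. LORENZA (Refael et al., 2025) adds a zeroth-order sharpness-aware perturbation, and replaces the SVD by a cheaper randomized range finder.

The main theorem on LORENZA, Theorem 3.3 of its arXiv version, states that the SGD variant reaches squared gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ steps for bounded smooth losses with reversible layers. The proof substitutes the exact truncated SVD for the range finder, and no variance term enters it. That route cannot cover general noise: He et al. (2025) show that exact-SVD selection can keep the gradient norm bounded away from zero, whatever optimizer runs inside the subspace. The known remedies change the algorithm or let the batch grow. Does LORENZA itself converge?

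We show that it does. The sketch, introduced to save computation, always retains a quantifiable part of the true gradient in expectation. This yields convergence without reversibility, for both SGD and Adam updates. We then construct a loss on which the SGD bound is attained. Table 1 compares the results.

**Table 1.** Steps needed for squared gradient norm $\varepsilon$, showing only the dependence on $\varepsilon$ and $\kappa$.

| Result | Subspace | Update rank | Refresh gradient | Steps |
|---|---|---|---|---|
| Refael et al., reversible layers | SVD in the proof | $r$ | no noise term | $O(\varepsilon^{-2})$ |
| GaLore (He et al.) | SVD | $r$ | one mini-batch | may not converge |
| GaLore (He et al.) | SVD | $r$ | large batch | $O(\kappa^{7/2}\varepsilon^{-2})$ |
| GoLore (He et al.) | ignores the gradient | $r$ | none | $O(\kappa^{7/2}\varepsilon^{-2})$ |
| SMRC (Yang et al.) | any | full | one mini-batch | $O(\varepsilon^{-2})$ |
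| **This paper** | sketch | $r$ | one mini-batch | $\Theta(\kappa^2\varepsilon^{-4})$ |
| **This paper** | sketch | $r$ | large batch | $O(\kappa^2\varepsilon^{-2})$ |
| **This paper**, no noise | sketch | $r$ | exact | $O(\kappa\varepsilon^{-1})$ |

## 2 Related work

**Sharpness-aware minimization.** SAM (Foret et al., 2021) takes the gradient at a perturbed point. At a fixed radius it need not reach a stationary point (Si and Yun, 2023), so our bounds also contain a radius term.

**Low-rank gradient optimization.** He et al. (2025) restore convergence of projected momentum SGD through large refresh batches, isotropic noise, or uniformly random subspaces. SARA (Zhang et al., 2025) samples singular vectors. Its bound depends on the smallest inclusion probability, which smoothness and variance do not control. Yang et al. (2026) point to the lack of guarantees for gradient-dependent subspaces under standard assumptions. They obtain one by adding back the discarded part of the gradient, which makes the update full rank. We keep both the gradient-dependent subspace and the rank-$r$ update.

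**Randomized sketches.** The range finder is described by Halko et al. (2011). Gower and Richtárik (2015) and Dereziński and Rebrova (2022) bound the expected sketched projector of a fixed matrix. Unbiased gradient estimates from random projections appear in Kozak et al. (2019) and Hao et al. (2024). We use such an estimate only inside a proof.

**Lower bounds.** Our construction borrows three ideas. From Drori and Shamir (2020) we take noise in unused coordinates that raises the loss. From Arjevani et al. (2023) we take an oracle that rarely reveals the signal. From He et al. (2025) we take rank-$r$ noise that occupies the selected subspace.

## 3 Method

We first fix the setting, then study one subspace selection, and then state the upper and lower bounds. Proofs are in Appendix A.

### 3.1 Setting and algorithm

Let $W\in\mathbb R^{m\times n}$ with $r\le m\le n$, and let $f(W)=\mathbb E F(W;\xi)$. A sample $\xi$ is a mini-batch of any fixed size. Matrix norms are Frobenius norms. We assume:

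- **(A1)** $f$ is $\beta$-smooth and $f(W_0)-\inf f\le\Delta$.
- **(A2)** $\mathbb E\nabla F(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla F(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.
- **(A3)** Each $F(\cdot;\xi)$ is $\beta$-smooth. This is needed only when the perturbation is nonzero.

Step $t$ draws an independent sample $\xi_t$ and runs four blocks.

- **Block 1.** If the period $\tau$ divides $t$, compute a refresh gradient $G_t$ at $W_t$ and draw $\Omega\in\mathbb R^{n\times r}$ with independent $\mathcal N(0,1/r)$ entries. Let $Q_t\in\mathbb R^{m\times r}$ be an orthonormal basis for the range of $G_t\Omega$, completed by any fixed rule if necessary. At other times $Q_t=Q_{t-1}$. Write $P_t=Q_tQ_t^\top$.
- **Block 2.** Choose a perturbation $E_t$ with $\|E_t\|\le\rho_t$, for a deterministic radius $\rho_t$. It may depend on the past, $Q_t$, $\xi_t$ and auxiliary randomness. This covers LORENZA's normalized zeroth-order estimate with any number of queries and any difference step.
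- **Block 3.** Compute $\hat G_t=Q_t^\top\nabla F(W_t+E_t;\xi_t)$.
- **Block 4.** Apply the SGD rule $W_{t+1}=W_t-\eta Q_t\hat G_t$, or the Adam rule $W_{t+1}=W_t-\alpha Q_t\big[\hat M_t/(\hat V_t^{1/2}+\lambda)\big]$ with $\lambda>0$.

Adam's operations are entrywise. Its states start at zero and are carried unchanged across refreshes:
$$M_t=\beta_1M_{t-1}+(1-\beta_1)\hat G_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)\hat G_t^2,$$
with $\hat M_t=M_t/(1-\beta_1^{t+1})$ and $\hat V_t=V_t/(1-\beta_2^{t+1})$.

We treat two refresh modes.

- In the *shared* mode, $G_t=\nabla F(W_t;\xi_t)$, as in LORENZA. Here we set $b=1$ and $\chi=1$.
- In the *separate* mode, $G_t$ averages the gradients of $b\ge1$ additional independent samples, and we set $\chi=0$. The product $G_t\Omega$ can be accumulated in an $m\times r$ buffer.

In the upper bounds $T$ is a multiple of $\tau$. We measure progress by
$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2 .$$

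### 3.2 Subspace selection from a noisy gradient

Let $[A]_k$ denote a best rank-$k$ approximation of $A$.

**Lemma 3.1 (The sketch retains the mean).** *Let $G$ be a square-integrable random $m\times n$ matrix with mean $A$, independent of $\Omega$. Let $P$ be an orthogonal projector whose range contains that of $G\Omega$. Then*
$$\|A\|^4\le\frac mr\,\mathbb E\|PA\|^2\,\mathbb E\|G\|^2,$$
*and for every $k\le m$,*
$$\|[A]_k\|^4\le\Big(1+\frac{k+1}r\Big)\mathbb E\|PA\|^2\,\mathbb E\|G\|^2 .$$

No such inequality holds for the exact SVD. Large rank-$r$ noise, orthogonal to $A$ in both rows and columns, gives $PA=0$ there.

### 3.3 Convergence of LORENZA

**Theorem 3.2 (SGD updates).** *Assume (A1)–(A3) and $0<\eta\le1/(6\beta\tau)$. Define*
$$\mathcal E=\frac{\Delta}{\eta T}+\beta\eta\sigma^2+\frac{\beta^2}{T}\sum_{t<T}\rho_t^2+\frac{\chi\sigma^2}{\tau^2}.$$
*Then, with $\kappa=m/r$,*
$$\mathcal G_T\le76\,\kappa\mathcal E+12\,\sigma\sqrt{\kappa\mathcal E/b}.\tag{1}$$

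**Corollary 3.3 (Complexity).** *Let $0<\varepsilon\le\beta\Delta$ and $\delta=\varepsilon^2/\big(\kappa(\varepsilon+\sigma^2/b)\big)$. Choose*
$$\eta=\min\Big\{\frac1{6\beta\tau},\frac{\delta}{1600\beta\sigma^2}\Big\},\qquad\rho_t\le\frac{\sqrt\delta}{40\beta},\qquad\tau\ge\frac{40\chi\sigma}{\sqrt\delta}.$$
*Then $\mathcal G_T\le\varepsilon$ whenever $T\ge1600\Delta/(\eta\delta)$. In particular:*

1. *If $\sigma=0$, then $T=O(\kappa\tau\beta\Delta/\varepsilon)$ suffices.*
2. *If $\varepsilon\le\sigma^2$, $b\le\lceil\sigma^2/\varepsilon\rceil$ and $\tau\le80\sigma^2/\delta$, then in either mode it suffices to take*
$$T=O\Big(\frac{\kappa^2\beta\Delta\sigma^6}{b^2\varepsilon^4}\Big).\tag{2}$$
3. *If $\varepsilon\le\sigma^2$, the separate mode with $b=\tau=\lceil\sigma^2/\varepsilon\rceil$ uses $2T=O(\kappa^2\beta\Delta\sigma^2/\varepsilon^2)$ stochastic gradients in total.*

**Theorem 3.4 (Adam updates).** *Assume (A1)–(A3), $\|\nabla F\|\le\Gamma$ everywhere, and $\rho_t\le\rho$. Let $0\le\beta_1<1$, $\tau\ge(1-\beta_1)^{-2}$ and $1-1/\tau\le\beta_2<1$. Put $\nu=\lambda/(\Gamma+\lambda)$ and $\alpha=\lambda\nu/(104\beta\tau)$. Then (1) holds for the Adam rule with*
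$$\mathcal E=\frac{C}{\nu^2}\Big(\frac{(\beta\Delta+\Gamma^2)\tau}{T}+\frac{\Gamma^2}{\tau}+\beta^2\rho^2\Big),$$
*where $C$ is universal. Thus $\tau=\sqrt T$ and $\rho=O(T^{-1/4})$ give $\mathcal G_T=O(T^{-1/2}+b^{-1/2}T^{-1/4})$.*

Smooth sample losses bounded in absolute value by $M$, the setting of Refael et al., satisfy the gradient bound with $\Gamma=2\sqrt{\beta M}$.

The analysis has three further consequences.

**Low-rank true gradients.** Suppose the top $k$ singular values of $\nabla f(W_t)$ carry at least half of its squared norm at each refresh. The second inequality of Lemma 3.1 then replaces $\kappa$ by $4(1+(k+1)/r)$ in all the upper bounds. For $k=O(r)$, item 3 has the dimension-free order of full-rank SGD (Ghadimi and Lan, 2013), even when the noise has full rank.

**Several layers.** The upper bounds hold for the joint gradient of all layers, with $\kappa=\max_jm_j/r_j$.

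**Refresh by a threshold.** Refael et al. state their theorem for refreshes triggered by a small projected gradient. Let $\sigma=0$, and refresh at time zero and whenever $\|Q_{t-1}^\top\nabla f(W_t)\|^2\le\varepsilon/\kappa$. With $\eta=1/\beta$ and $\beta^2\rho_t^2\le\varepsilon/(2\kappa)$, the expected time to reach $\|\nabla f\|^2\le\varepsilon$ is at most $4\kappa\beta\Delta/\varepsilon$.

### 3.4 Matching lower bounds

**Theorem 3.5 (Tightness).** *There is a universal $c>0$ with the following property. Let $m\ge5r$, $\kappa=m/r$ and $0<\varepsilon\le c\min\{\beta\Delta,\sigma^2\}$. Use the SGD rule with $\rho_t=0$.*

*(a) Suppose $b\log(\kappa\sigma^2/\varepsilon)\le c\sigma^2/\varepsilon$. For some $n$ there is an instance satisfying (A1)–(A3) such that, in either mode, for every period and every deterministic schedule $\eta_t\in[0,1/\beta]$, with probability at least $1/2$,*
$$\|\nabla f(W_t)\|^2\ge2\varepsilon\quad\text{for all }t\le c\,\frac{\kappa^2\beta\Delta\sigma^6}{b^2\varepsilon^4}.$$

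*(b) For $n=m$ there is an instance satisfying (A1)–(A3) such that, in the shared mode, for every $\tau\le\sqrt\kappa\,\sigma^2/(400\varepsilon)$ and every constant $0<\eta\le\Delta/\sigma^2$, with probability at least $1/2$, $\|\nabla f(W_t)\|^2\ge2\varepsilon$ for all $t\ge0$.*

Part (a) matches (2) up to a universal constant. Part (b) matches the requirement $\tau\gtrsim\sqrt\kappa\,\sigma^2/\varepsilon$ that Corollary 3.3 imposes in the shared mode. Both instances have additive noise that does not depend on $W$.

## 4 Discussion

The range finder converges under assumptions for which the exact SVD fails. At a fixed batch size its worst-case complexity is $\varepsilon^{-4}$. This is slower than the $\varepsilon^{-2}$ of uniformly random subspaces or full-rank corrections, and Theorem 3.5 shows that no better analysis can close the gap. Averaging the sketch over a larger refresh batch does close it, with at most two gradients per step on average and no full-size buffer.

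The lower bounds concern SGD updates at radius zero, and part (a) uses a wide matrix. We do not claim that the dependence on the radius is sharp. We also do not claim sharpness for Adam, where the constants grow polynomially in $\Gamma/\lambda$.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Programming*.
- Dereziński, Rebrova (2022). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Foret, Kleiner, Mobahi, Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
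- Gower, Richtárik (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Hao, Cao, Mou (2024). Flora: Low-rank adapters are secretly gradient compressors. *ICML*.
- He, Li, Hu, Chen, Yuan (2025). Subspace optimization for large language models with convergence guarantees. *ICML*. arXiv:2410.11289.
- Kozak, Becker, Doostan, Tenorio (2019). Stochastic subspace descent. arXiv preprint.
- Refael, Arbel, Lindenbaum, Tirer (2025). LORENZA: Enhancing generalization in low-rank gradient LLM training via efficient zeroth-order adaptive SAM. arXiv:2502.19571. Journal version: *TMLR*, 2026.
- Yang, Tao, Yu, Bai, Jiang, Gao, Bu, Zhang (2026). Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844.
- Zhang et al. (2025). Breaking the frozen subspace: Importance sampling for low-rank optimization in LLM pretraining. arXiv:2502.05790.
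- Zhao et al. (2024). GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*.

## A Proofs

### A.1 Proof of Lemma 3.1

If a random matrix $Z$ has its range inside that of $G\Omega$, then $PZ=Z$. Cauchy–Schwarz gives
$$\langle A,\mathbb EZ\rangle^2=\big(\mathbb E\langle PA,Z\rangle\big)^2\le\mathbb E\|PA\|^2\,\mathbb E\|Z\|^2.\tag{3}$$

Choose $U\in\mathbb R^{n\times m}$, as a measurable function of $G$, with orthonormal columns and $G=GUU^\top$. Given $G$, the matrix $U^\top\Omega$ has independent Gaussian entries. The projector $\Pi$ onto its range therefore has conditional mean $(r/m)I_m$.

Take $Z=(m/r)GU\Pi U^\top$. Its range lies in that of $G\Omega$, and
$$\mathbb E[Z\mid G]=G,\qquad\mathbb E[\|Z\|^2\mid G]=(m/r)\|G\|^2 .$$
Now (3) is the first claim.

For the second, let $\Pi_k$ be the rank-$k$ projector with $A\Pi_k=[A]_k$, and take $Z=G\Omega\Omega^\top\Pi_k$. Then $\mathbb EZ=[A]_k$. The Gaussian fourth-moment formula gives
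$$\mathbb E[\Omega\Omega^\top\Pi_k\Omega\Omega^\top]=(1+1/r)\Pi_k+(k/r)I .$$
Hence $\mathbb E\|Z\|^2\le(1+(k+1)/r)\mathbb E\|G\|^2$, and (3) applies again. ∎

For several layers, construct $Z$ in each layer and apply (3) to the tuple, with $P$ acting layer by layer. Sections A.2 and A.3 are then unchanged.

### A.2 Proof of Theorem 3.2 and its consequences

Write $A_t=\nabla f(W_t)$ and
$$\nabla F(W_t+E_t;\xi_t)=A_t+N_t+B_t,\qquad N_t=\nabla F(W_t;\xi_t)-A_t .$$
Then $\|B_t\|\le\beta\rho_t$ and $\mathbb E\|N_t\|^2\le\sigma^2$. Given the past and $Q_t$, the noise $N_t$ has mean zero unless $t$ is a shared refresh step. All second moments below are finite, by induction and smoothness.

Let $t'=\tau\lfloor t/\tau\rfloor$ be the latest refresh time. Define
$$S=\frac1T\sum_{t<T}\mathbb E\|P_tA_t\|^2,\qquad S_0=\frac1T\sum_{t<T}\mathbb E\|P_tA_{t'}\|^2,\qquad D=\frac{\beta^2}T\sum_{t<T}\mathbb E\|W_t-W_{t'}\|^2 .$$

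**From projected to full gradients.** Apply Lemma 3.1 conditionally on the history before a refresh:
$$\kappa\,\mathbb E\|P_{t'}A_{t'}\|^2\ge\mathbb E\frac{\|A_{t'}\|^4}{\|A_{t'}\|^2+\sigma^2/b},$$
with $0/0=0$. The function $x^2/(x+\sigma^2/b)$ is convex on $x\ge0$. By Jensen's inequality, $X=T^{-1}\sum_t\mathbb E\|A_{t'}\|^2$ satisfies $X^2\le\kappa S_0(X+\sigma^2/b)$. Thus $X\le\kappa S_0+\sigma\sqrt{\kappa S_0/b}$. By smoothness,
$$\mathcal G_T\le2X+2D\le2\kappa S_0+2\sigma\sqrt{\kappa S_0/b}+2D.\tag{4}$$
This holds for either update rule.

**Descent.** For SGD, use smoothness, the bound $|\langle P_tA_t,B_t\rangle|\le\frac14\|P_tA_t\|^2+\beta^2\rho_t^2$, and $\frac32\beta\eta\le\frac14$. They give
$$f(W_{t+1})\le f(W_t)-\frac\eta2\|P_tA_t\|^2-\eta\langle P_tA_t,N_t\rangle+\frac54\eta\beta^2\rho_t^2+\frac32\beta\eta^2\|N_t\|^2 .$$
The inner product has mean zero except at shared refresh steps. There its mean is at most $\sigma(\mathbb E\|P_tA_t\|^2)^{1/2}$ in absolute value. Summing over $t$, and applying Cauchy–Schwarz over the $T/\tau$ refreshes, gives
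$$S\le3\mathcal E+\frac{2\chi\sigma}\tau\sqrt{S_0}\le3\mathcal E+2\sqrt{\mathcal ES_0}.\tag{5}$$

**Movement within a period.** For $i<j$ in the same period, $\mathbb E\langle P_iN_i,P_jN_j\rangle=0$, because $j$ is not a refresh step. Therefore
$$\mathbb E\|W_t-W_{t'}\|^2\le3\eta^2\tau\Big(\sigma^2+\sum_{i=t'}^{t'+\tau-1}\big(\mathbb E\|P_iA_i\|^2+\beta^2\rho_i^2\big)\Big).$$
Averaging and using $\beta\eta\tau\le1/6$ gives $D\le S/12+\mathcal E/2$. Smoothness also gives $S_0\le2S+2D$. Together with (5),
$$S_0\le\tfrac{15}2\mathcal E+\tfrac{13}3\sqrt{\mathcal ES_0}.$$
Hence $S_0\le36\mathcal E$, $S\le15\mathcal E$ and $D\le2\mathcal E$. Substituting in (4) proves (1). ∎

**Corollary 3.3.** Each of the four terms of $\mathcal E$ is at most $\delta/1600$. Since $\kappa\delta\le\varepsilon$ and $\kappa\delta\sigma^2/b\le\varepsilon^2$, (1) gives $\mathcal G_T\le0.19\varepsilon+0.6\varepsilon$. The required horizon is $O(\beta\Delta\tau/\delta+\beta\Delta\sigma^2/\delta^2)$. Rounding to a multiple of $\tau$ costs at most a factor of two, since $\delta\le\beta\Delta$. The three items follow by substitution. ∎

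**The threshold rule.** With $\sigma=0$ and $\eta=1/\beta$, smoothness gives
$$f(W_{t+1})\le f(W_t)-\frac{\|P_tA_t\|^2-\beta^2\rho_t^2}{2\beta}.$$
While $\|A_t\|^2>\varepsilon$, the conditional mean of $\|P_tA_t\|^2$ is at least $\varepsilon/\kappa$. This follows from Lemma 3.1 at a refresh, and from the threshold otherwise. Each such step lowers $f$ by at least $\varepsilon/(4\kappa\beta)$ in conditional mean. Summing up to the hitting time truncated at $T$, and letting $T\to\infty$, proves the claim. ∎

### A.3 Proof of Theorem 3.4

Set $\eta=\alpha/\lambda$ and $h=\beta\eta\tau=\nu/104$. The update is
$$W_{t+1}=W_t-\eta Q_t(H_t\odot M_t),\qquad H_t=\frac{\lambda}{(1-\beta_1^{t+1})(\hat V_t^{1/2}+\lambda)},$$
where $\odot$ is the entrywise product.

Since $\|\hat M_t\|\le\Gamma$, the first period moves the weights by at most $\eta\tau\Gamma$ and raises $f$ by at most $\eta\tau\Gamma^2$. It contributes at most $\Gamma^2\tau/T$ to each of $S_0$ and $D$.

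**The preconditioner has bounded variation in each later period.** For $t\ge\tau$ we have $\beta_1^{t+1}\le1/e$, so $\nu\le H_t\le2$ entrywise. Also
$$\hat V_{t+1}\ge\beta_2\frac{1-\beta_2^{t+1}}{1-\beta_2^{t+2}}\hat V_t\ge\beta_2\frac{t+1}{t+2}\hat V_t\ge(1-1/\tau)^2\hat V_t .$$
Thus $(1-1/\tau)H_{t+1}\le H_t$, and so $H_{t+1}-H_t\le2/\tau$.

Fix a period after the first, with basis $Q$, and renumber its steps $0,\dots,\tau-1$. For $1\le j\le\tau$, each entry of $H$ satisfies
$$H_{j-1}+\sum_{t<j-1}|H_{t+1}-H_t|=H_0+2\sum_{t<j-1}(H_{t+1}-H_t)_+\le6 .$$
Summation by parts gives, for any real sequence $(x_t)$,
$$\Big|\sum_{t<j}H_tx_t\Big|\le6\max_{i<\tau}\Big|\sum_{t\le i}x_t\Big|.\tag{6}$$
This holds on every sample path, so $H_t$ may depend on the noise.

**The displacement over one period.** Put $\hat A=Q^\top A_0$ and $R=\max_{j\le\tau}\|W_j-W_0\|$. Then $\hat G_t=\hat A+Q^\top N_t+e_t$ with $\|e_t\|\le\beta(R+\rho)$. With $M_{-1}$ the inherited momentum,
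$$M_t-\hat A=\beta_1^{t+1}(M_{-1}-\hat A)+(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}(Q^\top N_s+e_s).\tag{7}$$

Let $Y_i=\sum_{s\le i}Q^\top N_s$, and let $Y^*=\max_{i<\tau}|Y_i|$ entrywise. In either mode, $(Y_i)$ is a martingale with initial value $Q^\top N_0$. Doob's inequality, applied to each entry, gives $\mathbb E\|Y^*\|^2\le4\tau\Gamma^2$.

The noise terms in (7), summed over $t\le j$, equal $(1-\beta_1)\sum_{i\le j}\beta_1^{j-i}Y_i$. This is bounded entrywise by $Y^*$, so (6) controls them. For the other terms use $H_t\le2$, $\|M_{-1}-\hat A\|\le2\Gamma$ and $(1-\beta_1)^{-1}\le\sqrt\tau$. For all $j\le\tau$ we obtain
$$\Big\|\sum_{t<j}H_t\odot(M_t-\hat A)\Big\|\le\tau(z+2\beta R),\qquad z=\frac{4\Gamma}{\sqrt\tau}+\frac{6\|Y^*\|}\tau+2\beta\rho .$$
Here $\mathbb Ez^2\le480\Gamma^2/\tau+12\beta^2\rho^2$. It follows that $\beta R\le h(2\|\hat A\|+z+2\beta R)$. Since $h\le1/4$,
$$\beta R\le h(4\|\hat A\|+2z).\tag{8}$$

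**Descent.** By smoothness, (8) and Young's inequality,
$$\begin{aligned}
\frac{f(W_\tau)-f(W_0)}{\eta\tau}
&\le-\nu\|\hat A\|^2+\|\hat A\|(z+2\beta R)+\frac{(\beta R)^2}{2h}\\
&\le\Big(-\frac{3\nu}4+26h\Big)\|\hat A\|^2+\Big(\frac1\nu+6h\Big)z^2\\
&\le-\frac\nu2\|\hat A\|^2+\frac2\nu z^2 .
\end{aligned}$$
Sum over periods and account for the first one. This gives
$$S_0\le\frac\tau T\Big(\Gamma^2+\frac{2\Gamma^2}\nu+\frac{208\beta\Delta}{\nu^2}\Big)+\frac4{\nu^2}\Big(\frac{480\Gamma^2}\tau+12\beta^2\rho^2\Big).$$
By (8), $D$ is at most a universal multiple of the same expression. Inequality (4) completes the proof. ∎

### A.4 Proof of Theorem 3.5

The loss has a descent direction that the selected subspace rarely meets. In the meantime, noise in other coordinates raises the loss enough to offset that descent.

#### The loss

Let
$$T=\Big\lfloor\frac{c\kappa^2\beta\Delta\sigma^6}{b^2\varepsilon^4}\Big\rfloor,\qquad d=10T^2+1,\qquad n=m+d,\qquad W_0=0,$$
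and put
$$m'=m-r,\qquad\theta=\sqrt{r/m'},\qquad a=\sqrt{2\varepsilon/m'},\qquad\ell=\beta/6 .$$
Since $m\ge5r$, we have $\theta\le1/2$ and $\theta^2\le5/(4\kappa)$.

Let $X$ be the block of $W$ in rows and columns $r+1,\dots,m$. Let $y\in\mathbb R^d$ consist of the last $d$ entries of the first row.

Define an even function $\psi$ by $\psi(0)=0$ and
$$\psi'(s)=\ell\operatorname{dist}(s,\{2^i:i\in\mathbb Z\})\qquad(s\ge0).$$
It is nonnegative, $\ell$-smooth and nondecreasing in $|s|$. Integration gives $\psi(2^i)=\ell4^i/12$. Set
$$u=\Delta+\sum_j\psi(y_j),\qquad v=a\operatorname{tr}X,\qquad f=u\,\varphi(v/u),$$
where
$$\varphi(s)=\begin{cases}1-s,&s\le\frac12,\\ \frac14+(1-s)^2,&\frac12\le s\le1,\\ \frac14,&s\ge1.\end{cases}$$

Then $f>0$ and $f(0)=\Delta$. The gradient of $f$ is locally Lipschitz. Almost everywhere, with $s=v/u$,
$$\nabla^2f=(\varphi-s\varphi')\nabla^2u+\frac{\varphi''}u(\nabla v-s\nabla u)^{\otimes2}.$$
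Here $\varphi-s\varphi'\in[\frac14,1]$, and $\varphi''$ equals $2$ on $(\frac12,1)$ and vanishes outside $[\frac12,1]$. Moreover $\nabla u\perp\nabla v$ and $\|\nabla v\|^2=2\varepsilon$. Since $u$ is nonnegative and $\ell$-smooth, $\|\nabla u\|^2\le2\ell u$. The Hessian therefore has operator norm at most $5\ell+4\varepsilon/\Delta\le\beta$ when $c\le1/24$. This proves (A1).

On the region $\mathcal R=\{v\le u/2\}$ we have $\nabla f=\nabla u-\nabla v$, so $\|\nabla f\|^2\ge2\varepsilon$ there.

#### The noise

Let $p=32\varepsilon/\sigma^2$, which is at most $1/2$ for small $c$, and let $w=a/(p(1-\theta))\le2a/p$. Draw a matrix $Z$ of one of three types. Entries not specified are zero.

- *Type 0, probability $1-2p$.* The top-left $r\times r$ block is $\sigma gI_r/(2\sqrt r)$ with $g\sim\mathcal N(0,1)$. One uniformly chosen $y$-entry is $\pm\sigma/2$, with a uniform sign.
- *Type 1, probability $p$.* The $X$-block is $-wI_{m'}$.
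- *Type 2, probability $p$.* The $X$-block is $(w/\theta)\Pi$, where $\Pi$ is a uniformly chosen coordinate projector of rank $r$.

Since $\mathbb E\Pi=\theta^2I$, we have $\mathbb EZ=-\nabla v$. Also $\mathbb E\|Z\|^2\le\sigma^2/2+2pw^2m'\le\sigma^2$. Thus
$$F(W;Z)=f(W)+\langle Z+\nabla v,W\rangle$$
satisfies (A2) and (A3). On $\mathcal R$ its gradient is $\nabla u+Z$.

Consider the auxiliary run that uses the oracle $\nabla u+Z$ everywhere. It agrees with the true run until it leaves $\mathcal R$. It suffices to show that the auxiliary run stays in $\mathcal R$ with probability at least $1/2$. From here on we study that run, writing $Z_t$ for the sample of step $t$ and $u_t,v_t$ for the values at $W_t$.

#### The dynamics

Call a period *clean* if all its refresh samples have type 0. This fails with probability at most $2pb$. In a clean period, the refresh gradient is supported on the first $r$ rows and has rank $r$ almost surely. Hence $P_t=\operatorname{diag}(I_r,0)$.

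The projector acts on each column separately. If $\zeta_t$ denotes the $y$-part of $Z_t$, then in every period
$$y_{t+1}=y_t-\eta_t(P_t)_{11}\big(\psi'(y_t)+\zeta_t\big).\tag{9}$$
Let $\Pi_0=\operatorname{diag}(0,I_{m'})$, and pad $\Pi$ with zeros in the same way. Then
$$v_{t+1}-v_t=-\eta_t\langle\nabla v,P_tZ_t\rangle=\begin{cases}0,&\text{type 0},\\ \eta_taw\operatorname{tr}(P_t\Pi_0),&\text{type 1},\\ -\eta_t(aw/\theta)\operatorname{tr}(P_t\Pi),&\text{type 2}.\end{cases}\tag{10}$$
So $v$ can increase only at a type-1 step of a period that is not clean. The increase is at most $\eta_tawr$, and
$$awr\le4\varepsilon\theta^2/p=\sigma^2\theta^2/8.\tag{11}$$

**Claim.** *At a shared refresh step, (10) has nonpositive mean given the past.*

Let $\mu_1$ and $\mu_2$ be the conditional means of the two traces in (10), given type 1 and type 2 respectively. Since $1/\theta\ge2$, it suffices to prove $\mu_1\le2\mu_2$.

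In both cases the refresh gradient has rank at least $r$. Its range lies in the span of the first coordinate vector and the range of $\Pi_0$ or $\Pi$, respectively. Each trace thus equals $r-(P_t)_{11}\in[r-1,r]$ almost surely. This settles $r\ge2$.

For $r=1$, condition on the last $d$ coordinates of $\Omega$. They determine the square $q$ of the first coordinate of $G_t\Omega$, in the same way for both types. The two traces are distributed as $\phi(w^2\chi_{m'}^2)$ and $\phi(w^2m'\chi_1^2)$, where $\phi(x)=x/(x+q)$ and $\chi_j^2$ is a chi-squared variable with $j$ degrees of freedom.

By concavity, the first has mean at most $\phi(w^2m')$. Since $\phi(sx)\ge\min\{s,1\}\phi(x)$ and
$$\mathbb E\min\{\chi_1^2,1\}=1-\sqrt{2/(\pi e)}>\tfrac12,$$
the second has mean at least $\phi(w^2m')/2$. The claim follows.

#### Part (a)

Define the deterministic sequence
$$\Lambda_t=\Delta+\beta\sigma^2\sum_{s<t}\eta_s^2 .$$

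*A lower bound on $u_t$.* With probability at least $1-T^2/(2d)\ge0.95$, the type-0 samples among $Z_0,\dots,Z_{T-1}$ use distinct $y$-coordinates. Call a step *good* if it has type 0 and its period is clean. A step fails to be good with probability at most $4pb$.

When the coordinates are distinct, (9) shows that a good step $s$ moves its coordinate from $0$ to $\pm\eta_s\sigma/2$. Afterwards that coordinate receives only gradient steps on $\psi$, with step size at most $1/\ell$.

For $x\ge2^i$ we have $0\le\psi'(x)\le\ell(x-2^i)$, so these steps never take its absolute value below a power of two that it has reached. The absolute value therefore stays at or above a power of two exceeding $\eta_s\sigma/4$, when $\eta_s>0$. The coordinate contributes at least $\beta\sigma^2\eta_s^2/1152$ to $u$ from then on. Hence, on the event of distinct coordinates,
$$u_t\ge\frac{\Lambda_t-L_t}{1152},\qquad\text{where }L_t=\beta\sigma^2\sum_{s<t,\ s\text{ not good}}\eta_s^2 .\tag{12}$$
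The process $L_t$ is nondecreasing, and $\mathbb EL_t\le4pb\Lambda_t$.

*An upper bound on $v_t$.* Let $U_t$ be the sum of the positive parts of (10) over steps before $t$ that are not shared refresh steps. At such a step the sample is independent of the refresh batch. By (11), Cauchy–Schwarz and the definition of $T$, for $t\le T$,
$$\mathbb EU_t\le2p^2b\,awr\sum_{s<t}\eta_s\le\frac{320\,b\varepsilon^2}{\kappa\sigma^2}\sqrt{\frac{T\Lambda_t}{\beta\sigma^2}}\le320\sqrt{c\Delta\Lambda_t}.$$

Let $Y_t$ be the sum of the conditionally centered increments (10) at shared refresh steps before $t$. It is a martingale, and
$$\mathbb EY_t^2\le2\varepsilon\sigma^2\sum_{s<t}\eta_s^2\le2c\Delta\Lambda_t .$$
The claim gives $v_t\le U_t+Y_t$. By Doob's inequality,
$$\mathbb E\max_{s\le t}(v_s)_+\le323\sqrt{c\Delta\Lambda_t}.\tag{13}$$

*Comparing the bounds.* Let $I=1+\lfloor\log_2(\Lambda_T/\Delta)\rfloor$. Because $\eta_t\le1/\beta$, we have $\Lambda_T/\Delta\le1+\kappa^2(\sigma^2/\varepsilon)^4$. Thus $I=O(\log(\kappa\sigma^2/\varepsilon))$.

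For $1\le i\le I$, let $t_i$ be the largest $t\le T$ with $\Lambda_t\le2^i\Delta$. Markov's inequality and (13) give
$$\Pr\big(L_{t_i}>2^{i-2}\Delta\big)\le16pb,\qquad\Pr\Big(\max_{t\le t_i}v_t>\frac{2^i\Delta}{9216}\Big)=O\big(\sqrt c\,2^{-i/2}\big).$$
The hypothesis on $b$ gives $pbI=O(c)$. These events, together with a repeated coordinate, have total probability at most $0.05+O(c)+O(\sqrt c)$. This is below $1/2$ for a small universal $c$.

Suppose none of them occurs. For $t\le T$, choose $i\le I$ with $2^{i-1}\Delta\le\Lambda_t\le2^i\Delta$. Then $t\le t_i$, and (12) gives
$$u_t\ge\frac{2^i\Delta}{4608}\ge2v_t .$$
Thus $W_t\in\mathcal R$ for every $t\le T$, which proves (a).

#### Part (b)

Use the same construction with the $y$-coordinates and their noise removed. Then $n=m$ and $u\equiv\Delta$. Put $\gamma=\eta awr$.

By (10), a refresh step changes $v$ by $0$, $\gamma$ or $-\gamma/\theta$, for types 0, 1 and 2 respectively. Define $\bar v_t$, starting at zero, by keeping these increments and adding $\gamma$ at every later type-1 step of a period that is not clean. Then $v_t\le\bar v_t$.

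The increments of $\bar v$ over whole periods are independent copies of a variable $J$. We have $\theta\le1/2$ and $e^{\theta/2}-1\le0.6\theta$, and the bound on $\tau$ gives $\tau p\theta<0.09$. Hence
$$\begin{aligned}
\mathbb Ee^{\theta J/(2\gamma)}
&=1-2p+p\big(e^{\theta/2}+e^{-1/2}\big)\big(1+p(e^{\theta/2}-1)\big)^{\tau-1}\\
&\le1-2p+1.891\,e^{0.054}\,p\le1 .
\end{aligned}$$

So $e^{\theta\bar v/(2\gamma)}$ is a nonnegative supermartingale along period boundaries. Within a period, $\bar v$ is nondecreasing after the first step, so its supremum over all times equals its supremum over those boundaries. Ville's inequality, (11) and $\eta\le\Delta/\sigma^2$ give
$$\Pr\Big(\sup_tv_t>\Delta/2\Big)\le e^{-\theta\Delta/(4\gamma)}\le e^{-4}<\tfrac12 .$$
Outside this event the run stays in $\mathcal R$ forever. ∎
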